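\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Optimal Worst-Case Key Rates for Decentralized Secure Aggregation of Arbitrary Functions with Heterogeneous Security\\ and Small Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
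In decentralized secure aggregation (DSA), $K$ users with independent uniform inputs and dealer-generated keys compute the sum of their inputs by broadcasting. Hiding all inputs takes $K-1$ source key symbols per input symbol. Heterogeneous security hides only prescribed sets of inputs from prescribed coalitions. It is known to reduce this rate to at most $a$, the largest number of users in a protected set and a coalition together. We show that the saving does not depend on linearity. Fix $q$, $a$ and $d$, let $K\to\infty$, and allow a leakage $\epsilon$ with $\log(1/\epsilon)=o(K/\log K)$. Then \emph{every} function $f:\Fq^K\to\Fq^d$, whatever its complexity, can be computed without error in two rounds, at communication rate $1+o(1)$ and source key rate at most $a+d+o(1)$. A linear program refines this bound for each $f$. We also prove a matching converse for inner products, valid for any number of rounds. Consequently, if in addition $\epsilon\to0$ and the number of protected users tends to infinity, the worst-case optimal key rate over functions of the protected inputs is $a^*+d+o(1)$, where $a^*$ is the optimal rate for the sum. The leakage cannot be removed: under perfect security, some function with $d=1$ needs key rate at least $K-3$.
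\end{abstract}

\section{Introduction}
Federated learning trains a model by repeatedly combining the local updates of many users~\cite{mcmahan}. The simplest combining rule is the sum, but several standard rules are nonlinear. Majority vote is used to save communication~\cite{signsgd}, and the coordinate-wise median and trimmed mean are used to resist corrupted updates~\cite{yin}.

The updates carry private information, which secure aggregation protocols hide behind random masks~\cite{bonawitz}. With information-theoretic security the masks are expensive. For the sum of $K$ inputs, the optimal source key rate is $K-1$, both with a server~\cite{zhaosun} and in decentralized secure aggregation (DSA), where every user broadcasts and decodes~\cite{dsa}. Optimal rates are also known for vector linear functions~\cite{yuansun} and for interactive summation~\cite{sun}. For nonlinear functions, recent papers study the leakage of aggregation algorithms~\cite{yu} and computation over wiretapped networks~\cite{zhoufu}.

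Li, Zhao and Sun~\cite{weak} showed that far less key suffices if only prescribed sets of inputs must be hidden from prescribed coalitions. Li, Zhang and Caire~\cite{source}, whose model is our starting point, found the optimal key rate of DSA under such heterogeneous constraints. When the sets and the coalitions have bounded size, this rate stays bounded as $K$ grows. Hierarchical and multi-server networks are treated in~\cite{hier,multi}. All four papers concern the sum.

General functions have long been studied under full security. One-time truth tables give low communication with exponentially long keys~\cite{ikmop}. Over private channels, every function of $K$ bits can be computed with polynomial communication against $O(\log K)$ colluders~\cite{bfkr}, and functions with small circuits can be computed with little randomness~\cite{ckor,gis}. We know of no earlier broadcast scheme for general functions whose key rate stays bounded as $K$ grows.

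The difficulty is that the known heterogeneous schemes rely on masks that cancel in the sum. A nonlinear function gives no cancellation, and evaluating it gate by gate consumes key at every step. It is therefore unclear whether the saving in~\cite{weak,source} comes from the security notion or from the algebra of the sum. We show that it comes from the security notion, and we determine the worst-case price of nonlinearity when there are many users.

Our contributions, for independent uniform inputs and honest-but-curious users, are the following.
\begin{itemize}
\item We give a two-round, zero-error scheme for every $f:\Fq^K\to\Fq^d$. Its key allocation solves a linear program that extends the one in~\cite{weak,source}. If a protected set and a coalition together contain at most $a$ users, and $q,a,d$ are fixed, its key rate is at most $a+d+o(1)$ for any leakage $\exp(-o(K/\log K))$.
\item We prove that, with vanishing leakage, inner products of sufficiently many protected inputs cost $d-o(1)$ more key symbols than the sum, however many rounds are used. This determines the asymptotic worst-case rate over functions of the protected inputs, and so over all functions when every user is protected.
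\item We prove that some leakage is necessary. Under perfect security, hiding a single input from single users can require key rate $K-3$.
\end{itemize}

\section{Problem Statement and Definitions}\label{sec:model}
There are $K\ge4$ users, indexed by $[K]=\{1,\dots,K\}$, on a noiseless broadcast channel. User $k$ has an input $W_k=(W_{k,1},\dots,W_{k,L})\in\Fq^L$. All $KL$ input symbols are independent and uniform. Given a function $f:\Fq^K\to\Fq^d$, every user wants
\begin{equation}
F=\big(f(W_{1,i},\dots,W_{K,i})\big)_{i\in[L]}.
\end{equation}
We write $W_\cB=(W_k)_{k\in\cB}$, and likewise for other variables. Entropies are in $q$-ary units. The binary entropy function in these units satisfies $h(x)\le2\sqrt x$.

A dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols of $\Fq$, independently of the inputs, and gives user $k$ a function $Z_k$ of it. As in~\cite{source}, there is no other randomness. The users speak in a fixed order $k_1,\dots,k_J$, where $J$ is arbitrary and repetitions are allowed. The $j$th message has a fixed length and satisfies
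\begin{equation}
H(M_j\mid W_{k_j},Z_{k_j},M_{<j})=0.
\end{equation}
A \emph{round} is a run of messages that do not depend on one another. The transcript is $M=(M_1,\dots,M_J)$, and we require
\begin{equation}\label{eq:correct}
\text{[Correctness]}\qquad H(F\mid M,W_u,Z_u)=0,\quad\forall u\in[K].
\end{equation}

The security sets $\bm{\cS}$ and the collusion sets $\bm{\cT}$ are arbitrary nonempty families of subsets of $[K]$, each closed under taking subsets. The set of \emph{protected users} is $\cP=\bigcup_{\cS\in\bm{\cS}}\cS$, and we assume $\cP\ne\emptyset$. A \emph{coalition} is a set $\cC=\cT\cup\{u\}$ with $\cT\in\bm{\cT}$ and $u\in[K]$. Every single user is a coalition, and so is every nonempty subset of a coalition. A scheme has \emph{leakage rate} $\epsilon$ if, for all $\cS\in\bm{\cS}$ and all coalitions $\cC$,
\begin{equation}\label{eq:secure}
\text{[Security]}\qquad I(W_\cS;M\mid F,W_\cC,Z_\cC)\le\epsilon L.
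\end{equation}
Since keys and inputs are independent, the left side equals $I(W_\cS;M,Z_\cC\mid F,W_\cC)$.

Let $L_X$ be the largest total number of symbols sent by one user. The communication rate and the source key rate are
\begin{equation}
R_X=L_X/L,\qquad R_{Z_\Sigma}=L_{Z_\Sigma}/L.
\end{equation}
We denote by $R^*(f,\epsilon)$ the infimum of $R_{Z_\Sigma}$ over all $L$ and all schemes satisfying \eqref{eq:correct} and \eqref{eq:secure}. The model of~\cite{source} is the case of the sum, one round and $\epsilon=0$.

\subsection{Auxiliary Definitions}
\begin{definition}[Sizes $a$ and $a^*$]
With maxima over all $\cS\in\bm{\cS}$ and all coalitions $\cC$, let
\begin{equation}
a=\max|\cS\cup\cC|,\qquad a^*=\max|(\cS\cup\cC)\cap\cP|,\qquad n=a+d.
\end{equation}
A set $(\cS\cup\cC)\cap\cP$ of size $a^*$ is \emph{extremal}. A pair $(\cS,\cC)$ is \emph{admissible} if $\cS\ne\emptyset$ and $\cS\cap\cC=\emptyset$.
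\end{definition}

We always have $a\ge2$. If $a\le K-2$, then $a^*$ agrees with the parameter of the same name in~\cite{source}. It suffices to check \eqref{eq:secure} on admissible pairs, because $\cS$ may be replaced by $\cS\setminus\cC$.

Throughout, $w=(w_1,\dots,w_K)$ is uniform on $\Fq^K$ and $y=f(w)$.

\begin{definition}[Key Allocation Program]
Writing $b(\cB)=\sum_{k\in\cB}b_k$, let $\rho(f)$ be the value of the linear program
\begin{align}
&\min_{b\in[0,1]^K}\ \max_{(\cS,\cC)\text{ admissible}}\ b(\cC)+H(w_\cS,y\mid w_\cC)\label{eq:lp}\\
&\text{subject to}\quad b(\cB)\ge I(w_\cB;w_\cS,y\mid w_\cC)\quad\text{for all admissible }(\cS,\cC)\text{ and }\cB\subseteq[K]\setminus\cC.\notag
\end{align}
\end{definition}

Here $b_k$ is the rate of the mask of user $k$. The constraints ask each set of users for as much mask as it has information about $(w_\cS,y)$. The choice $b_k=1$ for all $k$ is always feasible. If $f$ depends only on the protected inputs, the indicator vector of $\cP$ is feasible too. Hence
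\begin{equation}\label{eq:rho}
\rho(f)\le a+H(y)\le a+d,\qquad\text{and}\qquad \rho(f)\le a^*+d\ \text{ if $f$ depends only on $w_\cP$.}
\end{equation}

For the sum with $a\le K-2$, the right side of the constraint is $|\cB\cap\cS|$, plus one if $\cB\cup\cS\cup\cC=[K]$. The constraints then reduce to $b_k=1$ on $\cP$ and $b([K]\setminus(\cS\cup\cC))\ge1$. These are the covering constraints of~\cite{weak,source}.

\begin{example}[Majority Vote]\label{ex:maj}
Let $q=2$, let $K$ be odd, and let $f$ be the majority function. Let $\bm{\cS}$ and $\bm{\cT}$ consist of all sets of size at most $s\ge1$ and at most $t$, respectively, with $s+t<K$. Then $a=a^*=s+t+1$ and $\rho(f)\le s+t+2$.
\end{example}

\begin{definition}[Inner-Product Function]
Partition a set $\cV$ of users into pairs, and partition the pairs into $d$ classes. The associated \emph{inner-product function on $\cV$} has one output for each class, equal to the sum of the terms $w_kw_{k'}$ over the pairs $\{k,k'\}$ in that class.
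\end{definition}

\section{Result}
\begin{theorem}[Every Function]\label{thm:ach}
For each prime power $q$ there is a constant $c_q$ with the following property. Let $0<\epsilon\le1$, and suppose that
\begin{equation}
\delta\triangleq c_q\,(a+d)^3\left(\frac{\ln K\cdot\ln(K/\epsilon)}{K}\right)^{1/4}\le1.
\end{equation}
Then every $f:\Fq^K\to\Fq^d$ has a correct two-round scheme with $L\le K^2$,
\begin{equation}
R_X\le1+\frac{4d}{K},\qquad R_{Z_\Sigma}\le\rho(f)+\delta\le a+d+\delta,
\end{equation}
in which the left side of \eqref{eq:secure} is at most $\epsilon$ (and hence at most $\epsilon L$).
\end{theorem}

\begin{theorem}[Inner Products]\label{thm:conv}
Let $0<\epsilon\le1/4$. Let $f$ be an inner-product function on a set $\cV\subseteq\cP$ that contains an extremal set, and suppose that each output has at least $a^*+1+\log_q(1/\epsilon)$ terms. Then every correct scheme with leakage rate $\epsilon$, with any input length and any number of rounds, satisfies
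\begin{equation}
R_X\ge1-2\epsilon,\qquad R_{Z_\Sigma}\ge a^*+d-10\,|\cV|\,\epsilon^{1/3}.
\end{equation}
\end{theorem}

\begin{corollary}[Optimal Worst-Case Rate]\label{cor:main}
Fix $q$ and $d$. Consider any sequence of families $\bm{\cS},\bm{\cT}$ with $K\to\infty$, $|\cP|\to\infty$ and $a$ bounded. If $\epsilon\to0$ and $\ln(1/\epsilon)=o(K/\ln K)$, then
\begin{equation}
\max_f R^*(f,\epsilon)=a^*+d+o(1),
\end{equation}
where the maximum is over all $f:\Fq^K\to\Fq^d$ that depend only on the protected inputs. Two rounds and $R_X=1+o(1)$ suffice.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:ach} and \eqref{eq:rho}. For the lower bound, fix $\epsilon_0\in(0,1/4]$. Eventually $\epsilon\le\epsilon_0$, and $\cP$ is large enough to apply Theorem~\ref{thm:conv} at leakage rate $\epsilon_0$ with $|\cV|=2d(a^*+1+\lceil\log_q(1/\epsilon_0)\rceil)$. The loss $10|\cV|\epsilon_0^{1/3}$ tends to zero with $\epsilon_0$.
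\end{IEEEproof}

\begin{theorem}[Perfect Security]\label{thm:perfect}
For every $q$, every $K\ge4$ and all families with $\cP\ne\emptyset$, there is a function $f:\Fq^K\to\Fq$ with $R^*(f,0)\ge K-3$.
\end{theorem}

\textbf{The price of nonlinearity.} In the setting of Corollary~\ref{cor:main}, the rate found in~\cite{source} for the sum is $a^*$. The hardest function of the protected inputs therefore costs only its output length more than the sum. Quadratic functions already attain this cost, and higher complexity adds nothing in the limit.

\textbf{Specific rules.} The median and the maximum of $q$-level inputs have $d=1$, so they cost at most $a+1+o(1)$. For Example~\ref{ex:maj} with $s,t$ fixed and $\epsilon$ as in Corollary~\ref{cor:main}, we obtain
\begin{equation}\label{eq:maj}
s+t+1-o(1)\le R^*(f,\epsilon)\le s+t+2+o(1).
\end{equation}
The lower bound is proved in Section~\ref{sec:maj}.

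\textbf{Both changes to the model are needed.} In a one-round scheme for an inner-product function, user $k$ can recompute its message for any other value of $W_k$ and decode again. This reveals the whole input of its partner, so a second round is necessary. Theorem~\ref{thm:perfect} shows that leakage is necessary too. For fixed $q$ and $a$, permitting a leakage of $\exp(-K^{0.9})$ lowers the worst-case rate for $d=1$ from at least $K-3$ to at most $a+1+o(1)$.

\section{Converse Proof of Theorems~\ref{thm:conv} and~\ref{thm:perfect}}
The source key pays for two things. One is the uncertainty about the inputs that survives the transcript, which gives the term $a^*$ as in~\cite{weak,source}. The other is the information about the key that the transcript gives away. This second cost is zero in the known schemes for the sum. We show that it is almost $dL$ for inner products.

\subsection{Key Lemmas}
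Fix a correct scheme with leakage rate $\epsilon$, and put $O_k=(W_{[K]\setminus\{k\}},Z_\Sigma)$. We begin with the standard rectangle property of protocols~\cite{kn}.

\begin{lemma}\label{lem:rect}
For all $k$ and $j$, the variables $W_k$ and $O_k$ are independent given $(M_{\le j},Z_k)$. Given $(M,Z_\Sigma)$, the inputs are mutually independent and $F$ is constant.
\end{lemma}
\begin{IEEEproof}
Given $Z_k$, the variables $W_k$ and $O_k$ are independent. The event that $M_{\le j}$ has a given value is the intersection of a condition on $W_k$ and a condition on $O_k$, so conditioning on it preserves independence. Similarly, given $Z_\Sigma$, a value of $M$ imposes a separate condition on each input. Given $(M,Z_\Sigma)$, \eqref{eq:correct} makes $F$ a function of $W_1$ and also a function of the independent variable $W_2$. Hence it is constant.
\end{IEEEproof}

\begin{lemma}\label{lem:chain}
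Let $\cA\ne[K]$ be contained in $(\cS\cup\cC)\cap\cP$ for some $\cS\in\bm{\cS}$ and some coalition $\cC$. Suppose that $I(w_k;y\mid w_\cB)\le\beta$ whenever $k\in\cA\setminus\cB$ and $|\cB|\le|\cA|$. Then
\begin{equation}
H(W_\cA\mid M,F)\ge(1-\beta-\epsilon)|\cA|L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply the chain rule, taking the users of $\cA\cap\cC$ one at a time and then $\cA\setminus\cC$, if nonempty, as one piece. Each term has the form $H(W_{\cS'}\mid M,F,W_{\cC'})$, where $\cS'\in\bm{\cS}$ and $\cC'$ is a coalition or is empty. If $\cC'$ is empty, replace it by one user outside $\cA$, which does not increase the term. By \eqref{eq:secure}, the term is at least
\[
H(W_{\cS'}\mid F,W_{\cC'})-\epsilon L\ge(1-\beta)|\cS'|L-\epsilon L.
\]
There are at most $|\cA|$ terms.
\end{IEEEproof}

Next, define the information about the output that is supplied by the messages of user $k$:
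\begin{equation}
\Lambda_k=\sum_{j:\,k_j=k}I(M_j;F\mid M_{<j},Z_k).
\end{equation}

\begin{lemma}\label{lem:account}
For every $\cA\subseteq[K]$,
\begin{align}
L_{Z_\Sigma}&\ge I(Z_\Sigma;M\mid F)+H(W_\cA\mid M,F)-\sum_{k\in\cA}H(W_k\mid M,Z_\Sigma),\label{eq:acc1}\\
I(Z_\Sigma;M\mid F)&\ge H(F)-\sum_{k\in[K]}\Lambda_k.\label{eq:acc2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Inequality \eqref{eq:acc1} follows from $L_{Z_\Sigma}\ge I(Z_\Sigma;M\mid F)+I(Z_\Sigma;W_\cA\mid M,F)$. For \eqref{eq:acc2}, we have
\begin{align*}
H(M\mid F)&\ge\sum_jH(M_j\mid M_{<j},Z_{k_j},F)\\
&=\sum_jH(M_j\mid M_{<j},Z_{k_j})-\sum_k\Lambda_k\ \ge\ H(M\mid Z_\Sigma)-\sum_k\Lambda_k.
\end{align*}
Subtract $H(M\mid F,Z_\Sigma)$ from both sides. By Lemma~\ref{lem:rect} and the independence of $F$ and $Z_\Sigma$, we have $I(M;F\mid Z_\Sigma)=H(F)$.
\end{IEEEproof}

For the sum, the last speaker can have $\Lambda_k=L$. The next lemma is the main step of the converse. It shows that a user whose input is multiplied by a hidden input has small $\Lambda_k$, with no loss in the number of rounds.

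\begin{lemma}\label{lem:product}
Let $k\ne k'$. Suppose that one output of $f$ is $w_kw_{k'}$ plus a function of the inputs other than $w_k$, and that the other outputs do not depend on $w_k$. Put $\lambda=L-H(W_{k'}\mid M,F,W_k,Z_k)$. Then, for every $0<\eta<1/2$,
\begin{align}
H(W_k\mid M,Z_k)&\le\lambda,\label{eq:prod1}\\
\Lambda_k&\le\lambda+2\lambda/\eta+(\eta+h(\eta))L.\label{eq:prod2}
\end{align}
\end{lemma}

The idea is to stop each coordinate when $W_{k,i}$ is almost, but not quite, known, and to evaluate the output at the best guess for $W_{k,i}$. The result usually equals the true output. When the guess is wrong, it reveals $W_{k',i}$ instead, so security forces it to be nearly uniform at the stopping time. To avoid overshooting that time we split messages into weak signals, a device familiar from information complexity~\cite{bgpw}.

\begin{IEEEproof}
Write $F=(F^\circ,F')$, where $F^\circ_i=B_i+W_{k,i}W_{k',i}$ and $F'$ collects the other outputs. The variables $B$, $W_{k'}$ and $F'$ are functions of $O_k$.

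\emph{Step 1: Few coordinates stay undetermined.} Given a value of $(M,Z_k)$, let $\cU$ be the set of $i$ for which $W_{k,i}$ is not constant. The conditional support of $(W_k,O_k)$ is a product set by Lemma~\ref{lem:rect}. Moreover, $F$ is a function of $(M,O_k)$, because user $k'$ decodes it. Hence $W_{k',i}=0$ on this support for every $i\in\cU$. It follows that $L-\lambda\le H(W_{k'}\mid M,Z_k)\le L-\E|\cU|$, so
\begin{equation}\label{eq:U}
H(W_k\mid M,Z_k)\le\E|\cU|\le\lambda.
\end{equation}
This proves \eqref{eq:prod1}.

\emph{Step 2: Slowing the transcript.} Before each message $M_j$ of user $k$, insert $\tau$ noisy copies of it, generated with fresh independent noise. A copy takes the value $M_j$ with twice the probability of each other value in the message alphabet. Call the resulting sequence, with $Z_k$ as its initial item, the \emph{slow transcript}. It is used only in the analysis. For each of its prefixes, put
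\[
p_i=\min_{x\in\Fq}\Pr(W_{k,i}\ne x\mid\text{prefix}).
\]
Initially $p_i=1-1/q>\eta$, and at the end $p_i=0$ for $i\notin\cU$. The items affect $p_i$ as follows.
\begin{itemize}
\item A message of another user leaves $p_i$ unchanged, by the rectangle property.
\item A noisy copy has likelihood ratios at most $2$, so it lowers $p_i$ by a factor of at most $2$.
\item Just before a true message of user $k$, the posterior probability of its actual value tends to $1$ in probability as $\tau\to\infty$. Hence the probability that this message changes some $p_i$ by more than $\eta/2$ tends to $0$.
\end{itemize}
Let $\cI$ be the set of $i$ for which $p_i\in[\eta/2,\eta]$ at some prefix. The scheme is fixed, so $\cI\supseteq[L]\setminus\cU$ with probability tending to $1$. By \eqref{eq:U},
\begin{equation}\label{eq:I}
\E|\cI|\ge L-\lambda-o_\tau(1).
\end{equation}

\emph{Step 3: Inserting openings.} For $i\in\cI$, consider the first prefix with $p_i\in[\eta/2,\eta]$. From now on $p_i$ denotes its value there, and $\hat w_i$ is the most likely value of $W_{k,i}$ there. Immediately after this prefix, insert the \emph{opening}
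\begin{equation}\label{eq:open}
V_i=B_i+\hat w_iW_{k',i}=F^\circ_i+(\hat w_i-W_{k,i})W_{k',i}.
\end{equation}
To keep a fixed schedule, we place $L$ slots after every item and leave slot $i$ blank unless coordinate $i$ is opened at that point. We also add $F'$ to the initial item. Call the result the \emph{full transcript}.

Call the messages of user $k$ and their copies \emph{own} items. An own item is generated from $W_k$, the slow past and fresh noise. Every other item is a function of $O_k$ and the slow past. As in Lemma~\ref{lem:rect}, it follows that $W_k$ and $O_k$ are independent given any slow or full prefix. It also follows that the law of $W_k$ given a full prefix depends only on its slow part.

Earlier copies are independent of the inputs and keys given $M_{<j}$. The chain rule therefore gives the first inequality in
\begin{equation}\label{eq:own}
\Lambda_k\le\sum_{\text{own }\pi}I(\pi;F\mid\text{slow past})\le\sum_{\text{own }\pi}I(\pi;F\mid\text{full past}).
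\end{equation}
The second holds because, given the slow past, the full past is a function of $O_k$ and so is independent of $\pi$.

Let $\omega_i$ be the realized full past of the opening $V_i$, and put $D_i=1-H(V_i\mid\text{past}=\omega_i)\ge0$. Given this past, $V_i\ne F_i^\circ$ has probability at most $\eta$. Fano's inequality gives
\[
I(V_i;F\mid\text{past}=\omega_i)\ge1-D_i-\eta-h(\eta).
\]
The sum of $I(\pi;F\mid\text{full past})$ over all items after the initial one is at most $H(F\mid F')\le L$. Subtracting the contribution of the openings and using \eqref{eq:I} and \eqref{eq:own}, we obtain
\begin{equation}\label{eq:Lam}
\Lambda_k\le\lambda+\E\sum_{i\in\cI}D_i+(\eta+h(\eta))L+o_\tau(1).
\end{equation}

\emph{Step 4: The openings are nearly uniform.} Let $\Xi$ consist of the slow transcript, $W_k$ and $F$. The copies are generated from $M$ by independent noise, so $H(W_{k'}\mid\Xi)=L-\lambda$. The variable $\Xi$ determines the positions of the openings, the guesses $\hat w_i$, and the set $\cI'=\{i\in\cI:\hat w_i\ne W_{k,i}\}$ of wrong guesses. By \eqref{eq:open}, given $\Xi$, the vector $W_{k'}$ corresponds bijectively to
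\[
\big((V_i)_{i\in\cI'},\ (W_{k',i})_{i\notin\cI'}\big).
\]

Define a distribution $Q(\cdot\mid\Xi)$ for $W_{k'}$ by going through the openings in order. If $i\notin\cI'$, set $V_i=F_i^\circ$. If $i\in\cI'$, draw $V_i$ from its conditional law given the full past, where this past is assembled from $\Xi$ and the earlier openings. (Use the uniform law if the assembled past has probability zero.) Finally, draw $(W_{k',i})_{i\notin\cI'}$ uniformly. Gibbs' inequality gives
\[
L-\lambda\le\E\big[-\log_qQ(W_{k'}\mid\Xi)\big]=L-\E\sum_{i\in\cI'}\big(1+\log_q\Pr(V_i\mid\omega_i)\big).
\]
Given the past $\omega_i$, the event $i\in\cI'$ depends only on $W_k$ and has probability $p_i$, while $V_i$ depends only on $O_k$. The two are conditionally independent, and therefore
\[
\lambda\ge\E\sum_{i\in\cI}p_iD_i\ge\frac\eta2\,\E\sum_{i\in\cI}D_i.
\]
Substituting this into \eqref{eq:Lam} and letting $\tau\to\infty$ proves \eqref{eq:prod2}.
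\end{IEEEproof}

\subsection{Converse Proof of Example~\ref{ex:maj}}\label{sec:maj}
This example uses only the first of the two costs. Condition on $(M,Z_\Sigma)$ and fix a coordinate $i$. By Lemma~\ref{lem:rect}, the bits $W_{k,i}$ are independent and their majority $F_i$ is constant. Hence more than $K/2$ of them are constantly equal to $F_i$.

Guess each constant bit correctly, and guess $1-F_i$ for all the others. The number of errors is at most $|\sum_kW_{k,i}-K/2|$, with the sum taken over the integers. The unconditional mean of this quantity is at most $\sqrt K/2$. Fano's inequality and concavity give
\[
\sum_kH(W_k\mid M,Z_\Sigma)\le KL\,h\big(1/(2\sqrt K)\big).
\]
Let $\cA$ consist of the $a$ users with the smallest terms in this sum. Their terms add up to $o(1)L$. Fixing $a+1$ bits biases the majority by $o(1)$, so Lemma~\ref{lem:chain} applies with $\beta=o(1)$. Now \eqref{eq:acc1} gives the lower bound in \eqref{eq:maj}.

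\subsection{Converse Proof of Theorem~\ref{thm:conv}}
For a sum of $g\ge1$ products of independent uniform symbols, every nontrivial additive character has mean $q^{-g}$. The collision probability of the sum is thus $q^{-1}(1+(q-1)q^{-2g})$, and its entropy is at least
\[
1-\log_q\big(1+(q-1)q^{-2g}\big)\ge1-q^{-g}.
\]
Fixing at most $a^*+1$ inputs leaves $g\ge\log_q(1/\epsilon)$ untouched terms in each output. Different outputs use disjoint inputs. Consequently,
\begin{equation}\label{eq:flat}
H(F)\ge(1-\epsilon)dL,\qquad I(w_k;y\mid w_\cB)\le\epsilon\quad\text{for }k\notin\cB,\ |\cB|\le a^*.
\end{equation}

Let $k\in\cV$ have partner $k'$. Apply \eqref{eq:secure} with $\cS=\{k'\}$ and $\cC=\{k\}$. Together with \eqref{eq:flat}, this shows that $\lambda\le2\epsilon L$ in Lemma~\ref{lem:product}. Taking $\eta=\epsilon^{2/3}<1/2$, we get
\[
H(W_k\mid M,Z_k)\le2\epsilon L,\qquad\Lambda_k\le9\epsilon^{1/3}L.
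\]
For $k\notin\cV$, the output $F$ is a function of $O_k$, so $\Lambda_k=0$ by Lemma~\ref{lem:rect}.

Let $\cA\subseteq\cV$ be extremal. Note that $|\cV|\ge2d(a^*+2)$, so $\cA\neq[K]$. Lemma~\ref{lem:chain} with $\beta=\epsilon$ and Lemma~\ref{lem:account} yield
\begin{align*}
R_{Z_\Sigma}&\ge(1-\epsilon)d-9|\cV|\epsilon^{1/3}+(1-2\epsilon)a^*-2\epsilon a^*\\
&\ge a^*+d-10|\cV|\epsilon^{1/3},
\end{align*}
where we used $d+4a^*\le2|\cV|$ and $2\epsilon\le\epsilon^{1/3}$.

Finally, let $k\in\cV$. By Lemma~\ref{lem:rect}, only the messages of user $k$ contribute to the chain rule expansion of $I(W_k;M\mid Z_k)$. Hence $L_X\ge I(W_k;M\mid Z_k)\ge(1-2\epsilon)L$. This completes the proof of Theorem~\ref{thm:conv}.

\subsection{Converse Proof of Theorem~\ref{thm:perfect}}
Relabel the users so that $1\in\cP$, and define
\[
f(w)=\begin{cases}
w_3+\dots+w_K,&w_1\ne0,\\
0,&w_1=w_3=\dots=w_K=0,\\
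1,&\text{otherwise.}
\end{cases}
\]
Condition on $F=\bm0$, on $W_2=\bm0$, and on a possible value of $Z_2$. Apply \eqref{eq:secure} with $\epsilon=0$, $\cS=\{1\}$ and $\cC=\{2\}$. It shows that the set of possible transcripts is the same for $W_1=\bm0$ as for the all-one vector $W_1=\bm1$.

If $W_1=\bm0$, all inputs are zero. The transcript is then a function of $Z_\Sigma$, so it has at most $q^{L_{Z_\Sigma}}$ values.

If $W_1=\bm1$, then $(W_3,\dots,W_K)$ ranges over all $q^{(K-3)L}$ tuples with sum zero. Fix a source key consistent with $Z_2$. Suppose that two such tuples, differing at user $k$, give the same transcript. Replace the $k$th input of the first tuple by that of the second. The transcript and the data of user $2$ are unchanged, but $F\ne\bm0$, which contradicts \eqref{eq:correct}. Thus there are at least $q^{(K-3)L}$ transcripts, and $L_{Z_\Sigma}\ge(K-3)L$.

\section{Achievability Proof of Theorem~\ref{thm:ach}}
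The inputs are cut into blocks. In the first round, each block is broadcast under masks expanded from one short seed. After that round, the output of the block is a \emph{public} function of the seed. Its degree is bounded by the bit length of the seed, regardless of $f$. In the second round, groups of users evaluate these functions on shares of the seeds. Because there are many users, the sharing and the evaluation need almost no further key.

\subsection{Achievable Scheme for the First Round}
Let $b$ be optimal in \eqref{eq:lp}, and write $\rho=\rho(f)$. For a block length $\ell$ and a slack $0<\gamma\le1$, put
\begin{equation}\label{eq:m}
m_k=\lceil(b_k+2\gamma)\ell\rceil,\qquad m=\lceil(\rho+2(a+1)\gamma)\ell\rceil+a.
\end{equation}
The following lemma concerns a single block. It is proved in Section~\ref{sec:security}.

\begin{lemma}\label{lem:mask}
Let the inputs have length $\ell$, and let $r\in\Fq^m$ be uniform and independent of them. There are matrices $\mathbf A_k\in\Fq^{\ell\times m}$ such that the messages $X_k=W_k+\mathbf A_kr$ satisfy, for every admissible pair,
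\begin{equation}\label{eq:mask}
I(W_\cS;X_{[K]}\mid F,W_\cC)\le6n\ell K^{a+1}\exp\Big(-\frac{\gamma^2\ell}{192n^2}\Big).
\end{equation}
\end{lemma}

Put $\nu=\lceil m\log_2q\rceil$ and $\Delta=a\nu$. Let $N$ be an integer with $2\Delta\le N\le K$. Form $G=\lfloor K/N\rfloor$ disjoint groups of $N$ users, and make each group responsible for $N_0=N-\Delta$ blocks. Thus
\begin{equation}
L=GN_0\ell,\qquad K/4\le GN_0\le K.
\end{equation}
We index the blocks by $(c,j)\in[G]\times[N_0]$ and mark them by superscripts.

For each block the dealer draws an independent uniform seed $r^{c,j}\in\Fq^m$ and gives $\mathbf A_kr^{c,j}$ to user $k$, for all $k\in[K]$. In the first round, every user broadcasts
\begin{equation}
X_k^{c,j}=W_k^{c,j}+\mathbf A_kr^{c,j}\qquad\text{for all }(c,j).
\end{equation}

\subsection{Achievable Scheme for the Second Round}
This round combines three known techniques. Evaluation of a multilinear extension along a random curve is from~\cite{bf,bfkr}. Packing many evaluations into one message is cross-subspace alignment with noise alignment~\cite{csa,gcsa}; see also~\cite{hss}. Reusing randomness of limited independence is in the spirit of~\cite{ckor}.

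Let $e=\lceil\log_q(2K)\rceil$ and $\mathbb K=\mathbb F_{q^e}$. We take $\ell$ to be a multiple of $e$ and identify $\Fq^{d\ell}$ with $\mathbb K^{d\ell/e}$. Fix distinct points $x_1,\dots,x_K,z_1,\dots,z_{N_0}\in\mathbb K$ and an injection $\mathrm{bin}:\Fq^m\to\{0,1\}^\nu\subseteq\mathbb K^\nu$.

\emph{Keys.} The dealer draws the following independent, uniformly random polynomials:
\begin{itemize}
\item $\Phi_j$ for $j\in[N_0]$, of degree less than $a$, with coefficients in $\mathbb K^\nu$;
\item $\Omega_c$ for $c\in[G]$, of degree less than $\Delta$, with coefficients in $\mathbb K^{d\ell/e}$.
\end{itemize}
Define the curves
\begin{equation}
\Gamma_{c,j}(x)=\mathrm{bin}(r^{c,j})+(x-z_j)\Phi_j(x).
\end{equation}
All groups use the same $\Phi_j$. User $k$ of group $c$ receives $\Omega_c(x_k)$ and the \emph{shares} $\Gamma_{c,j}(x_k)$, $j\in[N_0]$.

\emph{Messages.} Let $g_{c,j}:\mathbb K^\nu\to\mathbb K^{d\ell/e}$ be the multilinear polynomial map that satisfies
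\begin{equation}
g_{c,j}(\mathrm{bin}(r))=f\big(X_1^{c,j}-\mathbf A_1r,\dots,X_K^{c,j}-\mathbf A_Kr\big)\qquad\text{for all }r\in\Fq^m
\end{equation}
and vanishes on the rest of $\{0,1\}^\nu$. Here $f$ acts coordinate-wise. This map has degree at most $\nu$, and every user knows it after the first round. User $k$ of group $c$ broadcasts
\begin{equation}\label{eq:second}
X_k'=\Omega_c(x_k)+\sum_{j=1}^{N_0}\frac{g_{c,j}(\Gamma_{c,j}(x_k))}{x_k-z_j}.
\end{equation}
Users outside the groups are silent in this round.

\emph{Correctness.} The polynomial $g_{c,j}(\Gamma_{c,j}(x))$ has degree at most $\Delta$ and takes the value $F^{c,j}$ at $z_j$. It therefore equals $F^{c,j}+(x-z_j)Q_{c,j}(x)$ with $\deg Q_{c,j}<\Delta$. With $\widetilde\Omega_c=\Omega_c+\sum_jQ_{c,j}$, we get
\begin{equation}\label{eq:aligned}
X'_k=\widetilde\Omega_c(x_k)+\sum_{j=1}^{N_0}\frac{F^{c,j}}{x_k-z_j}.
\end{equation}
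After multiplication by $\prod_j(x_k-z_j)$, the right side is the value at $x_k$ of a polynomial of degree less than $\Delta+N_0=N$. The $N$ messages of group $c$ determine this polynomial. Its value at $z_j$ is a known nonzero multiple of $F^{c,j}$, so every user recovers $F$.

\subsection{Rates of the Scheme}
Each user sends at most $L+d\ell$ symbols, so $R_X\le1+4d/K$. The seeds, the $\Phi_j$ and the $\Omega_c$ contain $GN_0m$, $N_0\Delta e$ and $G\Delta d\ell$ symbols of $\Fq$, respectively. Since $G\ge K/(2N)$ and $N_0\ge N/2$,
\begin{equation}\label{eq:rate}
R_{Z_\Sigma}=\frac m\ell+\frac{\Delta e}{G\ell}+\frac{\Delta d}{N_0}\le\rho+2n\gamma+\frac n\ell+\frac{2\Delta}{\ell}\Big(\frac{eN}{K}+\frac{d\ell}{N}\Big).
\end{equation}

Put $\kappa=\ln(K/\epsilon)$ and $\sigma=(\kappa\ln K/K)^{1/4}$, so that $\delta=c_qn^3\sigma$. Choose
\begin{equation}\label{eq:param}
\ell=e\Big\lceil\frac{\kappa}{e\sigma^2}\Big\rceil,\qquad N=\Big\lceil\frac{\kappa}{\sigma^3}\Big\rceil,\qquad\gamma=20\sqrt{\frac{n^3\kappa}{\ell}}\le20n^{3/2}\sigma.
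\end{equation}
Below, implied constants depend only on $q$. If $c_q\ge20$, the hypothesis $\delta\le1$ gives $\sigma\le1$ and $\gamma\le1$. Then $m\le4n\ell$ and $\Delta=O(n^2\ell)$. Since $e=O(\ln K)=O(\kappa)$, we also have
\[
1/\ell\le\sigma^2,\qquad\ell/N=O(\sigma),\qquad eN/K=O(\sigma).
\]
Thus \eqref{eq:rate} is at most $\rho+O(n^3\sigma)$, which is at most $\rho+\delta$ when $c_q$ is large enough.

For large $c_q$, the same estimates, together with $\delta\le1$ and $\sigma\ge K^{-1/4}$, give $2\Delta\le N\le K$, $\ell\le K$ and $6n\le K$. So the scheme is well defined and $L\le K^2$.

\subsection{Proof of Security}\label{sec:security}
Fix an admissible pair $(\cS,\cC)$. We first show that the second round reveals nothing beyond $F$.

Condition on all inputs and seeds. For each $j$, the shares held by $\cC$ involve $\Phi_j$ at no more than $a$ points. These points are distinct, even for users in different groups, and they differ from $z_j$. The shares of $\cC$ are therefore jointly uniform. If we also condition on all the $\Phi_j$, the polynomials $\widetilde\Omega_c$ are jointly uniform, because the $\Omega_c$ are. Hence
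\[
\Theta=\big(\text{shares of }\cC,\ \widetilde\Omega_1,\dots,\widetilde\Omega_G\big)
\]
is independent of the inputs and seeds.

Let $X$ denote the first round. The view $(M,Z_\cC)$ is a function of $(X,F,W_\cC,\Theta)$. Indeed, the masks of $\cC$ are $X_k-W_k$, the second round is given by \eqref{eq:aligned}, and the values $\Omega_c(x_k)$ held by $\cC$ follow from \eqref{eq:second}. The blocks have independent inputs and seeds, so Lemma~\ref{lem:mask} and \eqref{eq:param} give
\begin{align*}
I(W_\cS;M,Z_\cC\mid F,W_\cC)&\le I(W_\cS;X\mid F,W_\cC)\\
&\le K\cdot6n\ell K^{a+1}\exp(-2n\kappa)\ \le\ K^{a+4}(\epsilon/K)^{2n}\ \le\ \epsilon.
\end{align*}
The last step uses $2n\ge a+4$.

It remains to prove Lemma~\ref{lem:mask}. We use masks of the product form found in~\cite{weak,source}. The analysis is a second-moment argument of the kind used for small-bias masking~\cite{ds} and random binning~\cite{osrb}. It has to control exponentially many sets of users with blocks much shorter than $K$.

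\begin{IEEEproof}[Proof of Lemma~\ref{lem:mask}]
Put $\mu=\exp(-\gamma^2\ell/(48n^2))$, and note that $q^{-\gamma\ell}\le\mu$. We may assume $K\mu\le1$, since otherwise \eqref{eq:mask} is trivial. Then
\begin{equation}\label{eq:union}
\mu+\sum_{\emptyset\ne\cB\subseteq[K]}\mu^{|\cB|}=\mu+(1+\mu)^K-1\le3K\mu.
\end{equation}
Let $\mathbf A_k=\mathbf H_k\mathbf G_k$, where all $\mathbf H_k\in\Fq^{\ell\times m_k}$ and $\mathbf G_k\in\Fq^{m_k\times m}$ are independent and uniform. Fix an admissible pair, and set
\[
\cD=[K]\setminus\cC,\qquad Y=(W_\cS,W_\cC,F),\qquad U=\big(X_\cD,(\mathbf G_kr)_{k\in\cC}\big).
\]
For fixed matrices, $X_\cC$ is a function of $(U,W_\cC)$, so the left side of \eqref{eq:mask} is at most $I(Y;U)$. We show that $U$ is nearly uniform given $Y$.

\emph{Step 1: Typical inputs.} For $\cB\subseteq\cD$, put
\[
\imath_\cB=\log_q\big(q^{\ell|\cB|}\Pr(W_\cB\mid Y)\big),\qquad I_\cB=I(w_\cB;w_\cS,y\mid w_\cC)\in[0,n].
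\]
Let $v=(w_\cS,w_\cC,y)$, which takes at most $q^n$ values. Then $\imath_\cB$ is a sum of $\ell$ independent copies of $\xi=\log_q(\Pr(v\mid w_\cB)/\Pr(v))$, whose mean is $I_\cB$. We have $\E q^{\xi}\le\E[1/\Pr(v)]\le q^n$ and $\E q^{-\xi}\le1$. Hence $\E q^{|\xi-I_\cB|}\le2q^n$.

Let $\zeta=(\xi-I_\cB)/(2n)$. Jensen's inequality gives $\E\exp|\zeta|\le(2q^n)^{1/(2n\ln q)}\le3$. Expanding the exponential, for $0\le x\le1$ we get
\[
\E\exp(x\zeta)\le1+x^2\,\E\exp|\zeta|\le\exp(3x^2).
\]
The Chernoff bound with $x=\gamma/(12n)$ now gives $\Pr(\imath_\cB>\ell I_\cB+j\gamma\ell)\le\mu^j$ for every integer $j\ge1$. Let $\cE$ be the event that
\begin{equation}\label{eq:typ}
\imath_\cD\le\ell I_\cD+\gamma\ell\qquad\text{and}\qquad\imath_\cB\le\ell I_\cB+\gamma\ell|\cB|\quad\text{for all }\emptyset\ne\cB\subseteq\cD.
\end{equation}
It depends only on the inputs, and $\Pr(\cE^c)\le3K\mu$ by \eqref{eq:union}.

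\emph{Step 2: Fourier coefficients of the inputs.} Fix a value of $Y$ and a nontrivial additive character $\chi$ of $\Fq$. Let $\phi(\cdot)=\Pr(W_\cD=\cdot\,,\cE\mid Y)$. For a tuple $\alpha=(\alpha_k)_{k\in\cD}$ of row vectors in $\Fq^\ell$, put
\[
\hat\phi(\alpha)=\E\Big[\mathbf 1_\cE\,\chi\Big(\sum_{k\in\cD}\alpha_kW_k\Big)\Bigm|Y\Big],\qquad\operatorname{supp}\alpha=\{k:\alpha_k\ne0\}.
\]
The marginal $\phi_\cB$ of $\phi$ on $\cB$ has total mass at most $1$ and is bounded by $\Pr(W_\cB=\cdot\mid Y)$. It vanishes wherever $\imath_\cB$ violates \eqref{eq:typ}. Parseval's identity therefore gives
\begin{equation}\label{eq:parseval}
\sum_{\operatorname{supp}\alpha\subseteq\cB}|\hat\phi(\alpha)|^2=q^{\ell|\cB|}\|\phi_\cB\|_2^2\le q^{\ell I_\cB+\gamma\ell|\cB|},\qquad\sum_\alpha|\hat\phi(\alpha)|^2\le q^{\ell I_\cD+\gamma\ell}.
\end{equation}

\emph{Step 3: Effect of the masks.} Let $\psi(\cdot)=\Pr(U=\cdot\,,\cE\mid Y)$. Its Fourier coefficients are indexed by $\alpha$ and by $\beta=(\beta_k)_{k\in\cC}$ with $\beta_k\in\Fq^{m_k}$. Averaging over $r$ gives
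\[
\hat\psi(\alpha,\beta)=\hat\phi(\alpha)\cdot\mathbf 1\Big\{\sum_{k\in\cD}\alpha_k\mathbf H_k\mathbf G_k+\sum_{k\in\cC}\beta_k\mathbf G_k=0\Big\}.
\]
Write $m(\cB)=\sum_{k\in\cB}m_k$. If some $\alpha_k\mathbf H_k$ or some $\beta_k$ is nonzero, the indicator has mean $q^{-m}$ over the matrices $\mathbf G_k$. These vectors can all vanish only when $\beta=0$, and then they do so with probability $q^{-m(\operatorname{supp}\alpha)}$. By \eqref{eq:parseval},
\[
\E\sum_{(\alpha,\beta)\ne0}|\hat\psi(\alpha,\beta)|^2\le q^{m(\cC)-m+\ell I_\cD+\gamma\ell}+\sum_{\emptyset\ne\cB\subseteq\cD}q^{-m(\cB)+\ell I_\cB+\gamma\ell|\cB|}.
\]
Since $I_\cD=H(w_\cS,y\mid w_\cC)$, the objective of \eqref{eq:lp} gives $b(\cC)+I_\cD\le\rho$. By \eqref{eq:m}, the first exponent is then at most $-\gamma\ell$. The constraints of \eqref{eq:lp} give $b(\cB)\ge I_\cB$, so the exponent for $\cB$ is at most $-\gamma\ell|\cB|$. By \eqref{eq:union}, the whole expression is at most $3K\mu$.

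\emph{Step 4: Conclusion.} By the Cauchy--Schwarz inequality and Parseval's identity, the $\ell_1$ distance from $\psi$ to the constant function of the same mass is at most $(\sum_{(\alpha,\beta)\ne0}|\hat\psi(\alpha,\beta)|^2)^{1/2}$. Let $\theta$ be the total variation distance between the law of $(Y,U)$ and the product of the law of $Y$ with the uniform law. Averaging over $Y$ and over the matrices,
\[
\E\theta\le\Pr(\cE^c)+\tfrac12\sqrt{3K\mu}\le4\sqrt{K\mu}.
\]
There are at most $K^{2a}$ admissible pairs. Hence one choice of matrices gives $\theta\le4K^{2a}\sqrt{K\mu}$ for all of them.

For this choice, the law of $Y$ given $U$ is within total variation distance $2\theta$ of the law of $Y$, on average over $U$. The variable $Y$ takes at most $q^{n\ell}$ values. By an optimal coupling and Fano's inequality, two laws at distance $x$ on such a set have entropies within $xn\ell+h(x)\le2n\ell\sqrt x$ of each other. Concavity gives
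\[
I(Y;U)\le2n\ell\sqrt{2\theta}\le6n\ell K^{a+1}\mu^{1/4},
\]
which proves \eqref{eq:mask}.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:ach}.

\section{Discussion}
With many users and a small leakage, heterogeneous security makes every function cheap in key. For functions of the protected inputs, the worst-case rate has two parts. The term $a^*$ keeps the inputs hidden, as it does for the sum. The term $d$ is key that the transcript must give away in order to release the output.

Our optimality statement is asymptotic and concerns the worst function. We have not determined the rate of each individual function, and \eqref{eq:maj} leaves a gap of one symbol for majority vote. If functions may also read unprotected inputs, our bounds place the asymptotic worst case between $a^*+d$ and $a+d$. The behavior for positive leakage below the range of Theorem~\ref{thm:ach} is open as well. Finally, the security proof uses the independence and uniformity of the inputs, and the local computation can be exponential in the seed length. Correlated inputs and efficient schemes for particular aggregation rules are natural next problems.

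\end{document}
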